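# Limits of quadrature discretizations of multistage stochastic programs with hidden factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Pennanen showed that replacing the innovations of a time series by weakly convergent quadratures gives epi-convergent discretizations of multistage stochastic programs. One of his hypotheses is that the innovations can be recovered from the observations. We study his procedure without it. For conditionally Gaussian models with hidden factors and invertible triangular volatility matrices, specially chosen quadratures still work under mild continuity conditions. For symmetric volatility matrices this is false: we give a bivariate model with three hidden regimes and a linear program whose optimal value is missed by every convergent sequence of quadratures. We then consider scalar Markov-switching models with $J\ge3$ hidden regimes and an invertible transition matrix, which is kept exact. For almost all drifts and volatilities, the least worst-case error over bounded Lipschitz convex programs attainable with $N$ nodes per stage has exact order $(\log\log N/\log N)^{1/(J-1)}$. The lower bounds concern the quadrature procedure, not arbitrary scenario trees.

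**Keywords** Stochastic programming · Discretization · Quadrature · Partial observation · Amenability

**Mathematics Subject Classification** 90C15 · 65D32 · 43A07

## 1 Introduction

A multistage stochastic program with continuously distributed data is usually discretized before it is solved. The discretization has to approximate both the distribution of the data and the information available to the decision maker. This paper is about the second requirement.

Let $\xi_k\in\mathbb R^d$ be the observation at stage $k=1,\dots,K$. Write $\xi_{[k]}=(\xi_1,\dots,\xi_k)$, and let $P$ be the law of $\xi=\xi_{[K]}$ on $\Xi=(\mathbb R^d)^K$. A *policy* is a Borel map $x=(x_0,\dots,x_K)$ from $\Xi$ to $X=X_0\times\dots\times X_K$ such that $x_0$ is constant and $x_k$ depends only on $\xi_{[k]}$. We consider optimal values
$$v(P,f)=\inf_{x\text{ policy}}\int f(x(\xi),\xi)\,P(d\xi),$$
where $f$ is convex in $x$.

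Pennanen [14] discretizes $P$ by writing $\xi$ as a function of independent uniform innovations and replacing the innovation of each stage by a quadrature. He proves that, under regularity conditions, every weakly convergent sequence of quadratures gives epi-convergent problems. Running the procedure requires only a simulator of $\xi$. The proof, however, assumes that the innovations can be recovered from the observations. This excludes the usual formulations of regime-switching and stochastic volatility models.

It is well known that weak convergence alone preserves neither conditional expectations nor optimal values; see Goggin [7], Heitsch et al. [9], Yüksel and Linder [20], and Kara and Yüksel [10]. This literature exhibits particular bad sequences and gives stronger conditions that suffice. Convergent schemes with error bounds are available when the observations themselves are discretized [1,4,16]. We know of no earlier result that decides whether *some* discretization of the innovations of a hidden-factor model works, or that determines how large it must be.

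We address these questions for the hidden-factor version of the conditionally Gaussian processes of [14, Example 1]. There the volatility may be any square root of the conditional covariance. With hidden factors, the choice of root matters.

- With Cholesky factors and mild continuity conditions, some quadratures satisfy the conclusion of the main theorem of [14] (Theorem 1).
- With symmetric square roots, a process with the same law may admit no consistent quadratures at all (Theorem 2).
- In scalar Markov-switching models with $J\ge3$ regimes and a fixed invertible transition matrix, worst-case accuracy $\epsilon$ takes $\exp(\Theta(\epsilon^{-(J-1)}\log(1/\epsilon)))$ nodes, for almost all drifts and volatilities (Theorem 3).

The three results have a common cause. A regime stays hidden in the tree only if different regimes produce exactly the same observations. The quadrature must therefore be nearly invariant under a group of affine maps.

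We use several ideas from other fields. Murphy [12] built nearly invariant finite sets from the amenability of the affine group, and a similar device underlies interference alignment [3]. The free groups behind Theorem 2 are of the kind used in the Banach–Tarski paradox [18]. The order in Theorem 3(c) is that of the Følner function of the free metabelian group, found by Erschler with the methods of [5]; see [17]. Our lower bound needs its own proof, because a quadrature is nearly invariant only on bounded sets and only up to a Jacobian.

The negative results apply to the procedure of [14] with a given representation of the process. They do not exclude other representations or other trees; see the end of Sect. 5.

Section 2 defines consistency and Sect. 3 describes the models. Section 4 recalls the procedure and states the existence and nonexistence theorems. Section 5 gives the optimal rates, and Sect. 6 contains the proofs of the three theorems.

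## 2 Consistent discretizations

Let $P^\nu$ be finitely supported probability measures on $\Xi$. The epi-convergence theorem of [13,14] combines a regularity condition on $f$ with the following condition, which we state in terms of maps rather than partitions.

**Assumption 1** *There are Borel maps $s^\nu:\Xi\to\operatorname{supp}P^\nu$ such that*

- (A1) *$s_k^\nu$ is $P$-a.s. a function of $\xi_{[k]}$;*
- (A2) *$s^\nu(\xi)\to\xi$ in $P$-probability;*
- (A3) *$P^\nu(\{y\})/P(s^\nu=y)\to1$ uniformly over $y\in\operatorname{supp}P^\nu$.*

Our lower bounds concern a weaker property. A *test problem* consists of nonempty compact convex sets $X_k$ in Euclidean spaces and a continuous $f:X\times\Xi\to[-1,1]$ that is convex in $x$ and 1-Lipschitz in $\xi$. The sequence $(P^\nu)$ is *consistent* if $v(P^\nu,f)\to v(P,f)$ for every test problem. For finite measures $M,M'$, put
$$e(M,M')=\sup_{\text{test problems}}|v(M,f)-v(M',f)|.$$
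This is a pseudometric, bounded by the total variation norm $\|M-M'\|$.

**Lemma 1** *If $P^\nu\to P$ weakly, then $\limsup v(P^\nu,f)\le v(P,f)$ for every test problem. Assumption 1 implies consistency.*

*Proof* Every policy is an $L^1(P)$-limit of continuous policies: approximate each $x_k$ and project onto $X_k$. The cost of a continuous policy is weakly continuous in the measure. This gives the first claim.

Conditions (A2) and (A3) imply weak convergence. For any policy $x$, the map $x\circ s^\nu$ agrees a.s. with a policy, by (A1). Its cost under $P$ differs from the cost of $x$ under $P^\nu$ by $o(1)$, uniformly in $x$. Hence $v(P,f)\le\liminf v(P^\nu,f)$. □

## 3 Time series models with hidden innovations

Let $\omega_0,\dots,\omega_K$ be independent, with $\omega_k$ having the uniform law $U_k$ on an open unit cube. Let
$$\xi_k=G_k(\omega_{[k]}),\qquad \omega_{[k]}=(\omega_0,\dots,\omega_k),\tag{1}$$
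with $G_k$ Borel. The variable $\omega_0$ can be viewed as the innovation of a preliminary stage at which nothing is observed. With $U=U_0\times\dots\times U_K$ we have $P=G_\#U$, where $\#$ denotes the image measure.

We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, $\phi$ for its density, and $\Phi$ for the univariate Gaussian distribution function applied coordinatewise.

*Example 1 (Conditionally Gaussian processes with hidden factors)* Let $\omega_0=\eta_0$ and $\omega_k=(\eta_k,\Phi(\varepsilon_k))$, where the $\eta_k$ are uniform and the $\varepsilon_k$ have law $\gamma$. Let
$$\xi_k=\mu_k(\eta_{[k-1]},\xi_{[k-1]})+\sigma_k(\eta_{[k-1]},\xi_{[k-1]})\,\varepsilon_k.\tag{2}$$
We assume that the matrices $\sigma_k$ are invertible. We also assume that $\mu_k$ and $\sigma_k$ are Borel, continuous in $\xi$ for every $\eta$, and almost everywhere continuous in $\eta$ for every $\xi$. Without the $\eta_k$, this is a model of the kind treated in [14].

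*Example 2 (Markov switching, cf. [8])* Let $(\theta_k)$ be a Markov chain on $\{1,\dots,J\}$, independent of the $\varepsilon_k$, with strictly positive initial law $\pi$ and transition matrix $\Pi$. Let
$$\xi_k=T_{\theta_k}(\varepsilon_k),\qquad T_j(z)=\mu_j+\sigma_jz,\tag{3}$$
where the coefficients are now indexed by the regime. This has the form (2) when $\theta_k$ is generated from $\theta_{k-1}$ and $\eta_{k-1}$ by inversion. We assume that the laws $\gamma_j=T_{j\#}\gamma$ are distinct.

Distinct Gaussian laws are linearly independent [19]. Hence there are bounded Lipschitz functions $b_1,\dots,b_J$ with
$$\int b_j\,d\gamma_i=\delta_{ij}.\tag{4}$$

## 4 The discretization procedure and its limits

A *quadrature* is a finitely supported probability measure, with arbitrary nodes and weights. The procedure of [14] chooses quadratures $U_k^\nu$ and sets
$$U^\nu=U_0^\nu\times\dots\times U_K^\nu,\qquad P^\nu=G_\#U^\nu.\tag{5}$$
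We call the quadratures *convergent* if $U_k^\nu\to U_k$ weakly for every $k$. Policies depend on observations only, so branches with equal observed histories share their decisions.

We first ask when all convergent quadratures work. The relevant condition is the immersion property of Brémaud and Yor [2]:

**(H)** For $k=1,\dots,K$, the variables $\omega_{[k]}$ and $\xi$ are conditionally independent given $\xi_{[k]}$.

It holds for every recursion $\xi_k=g_k(\xi_{[k-1]},\omega_k)$, whether or not $g_k$ is bijective in $\omega_k$. The next proof uses the standard transfer of policies along a coupling, as in [15].

**Proposition 1** *Let $G$ be $U$-a.s. continuous.*

(a) *Under* (H), *all convergent quadratures give a consistent sequence* (5).

(b) *Suppose that $G$ does not depend on $\omega_0$, and that the law of each $\xi_k$ given $\omega_{[k-1]}$ is a.s. atomless. If* (H) *fails, then Monte Carlo quadratures, sampled independently at each stage, are inconsistent with probability one.*

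*Proof* Fix a test problem. Let $\bar v(U)$ and $\bar v(U^\nu)$ be the optimal values when $x_k$, for $k\ge1$, may depend on $\omega_{[k]}$. Couple $U_k^\nu$ with $U_k$, independently over $k$, so that $\omega^\nu\to\omega$ a.s. The conditional expectation of a policy for either vector, given the other vector, is a policy for the other vector. By Jensen's inequality,
$$|\bar v(U^\nu)-\bar v(U)|\le E\min\{2,|G(\omega^\nu)-G(\omega)|\}\to0.$$

Under (H), conditioning on $\xi$ turns an $\omega$-policy into a $\xi$-policy, so $\bar v(U)=v(P,f)$. Since $v(P^\nu,f)\ge\bar v(U^\nu)$, part (a) follows from Lemma 1.

Suppose that (H) fails at stage $k$. Choose a bounded Lipschitz $\psi(\xi)$ with $E[\psi\mid\omega_{[k]}]\ne E[\psi\mid\xi_{[k]}]$. Choose also a bounded Lipschitz $\varphi(\xi_{[k]})$ close to $E[\psi\mid\xi_{[k]}]$ in $L^1$. For $X_k=[-1,1]$ and $f=cx_k(\psi-\varphi)$, with $c>0$ small,
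$$\bar v(U)=-cE\big|E[\psi\mid\omega_{[k]}]-\varphi\big|<-cE\big|E[\psi\mid\xi_{[k]}]-\varphi\big|=v(P,f).$$
By atomlessness, two sampled paths of $(\omega_1,\dots,\omega_K)$ that first differ at stage $j$ a.s. have different $\xi_j$. Thus $v(P^\nu,f)=\bar v(U^\nu)\to\bar v(U)$ a.s., which proves (b). □

When (H) fails, one can still try to adapt the quadratures to the model.

**Theorem 1** *In Example 1, suppose that all values of the $\sigma_k$ are lower triangular. Then there are convergent quadratures for which* (5) *satisfies Assumption 1.*

*Proof* See Sect. 6.2.

**Theorem 2** *Let $J\ge3$ and $0<\delta<1/6$. Consider Example 2 with $d=2$, zero drifts, uniform $\pi$ and $\Pi=\mathrm{Id}$. There are rational symmetric positive definite matrices $\sigma_1,\dots,\sigma_J$ with the following property. For every $K\ge2$ there is a positive multiple $f$ of a test problem, affine in $x$ on a simplex, such that*
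$$v(P,f)\ge1-\frac1J-\delta,\qquad \limsup_{\nu\to\infty}v(P^\nu,f)\le\frac1J+\delta$$
*for all convergent quadratures. For large $K$, one can take $0\le f\le1$.*

*Almost every $J$-tuple of symmetric matrices in some neighborhood of $(\mathrm{Id},\dots,\mathrm{Id})$ has the same property.*

*Proof* See Sect. 6.3.

For these models no convergent quadratures are consistent, so none satisfy Assumption 1. For large $J$ and $K$ and small $\delta$, the error is nearly the whole range of the costs. Replacing each $\sigma_j$ by the Cholesky factor of $\sigma_j^2$ leaves $P$ unchanged, and then Theorem 1 applies.

## 5 Application to scalar Markov-switching models

When $d=1$, Theorem 1 applies, and the remaining question is the number of nodes. Consider Example 2 with $d=1$, $\sigma_j>0$, $J\ge2$, $K\ge2$ and $\Pi$ invertible.

An *$N$-node discretization* $P'$ is the law of (3) when $\pi$ is replaced by any law $\pi'$, and the law of each $\varepsilon_k$ by any quadrature $Q_k$ with at most $N$ nodes. The matrix $\Pi$ and the independence assumptions are kept. These laws are instances of (5). When $\Pi=\mathrm{Id}$, they include every instance of (5) with at most $N$ nodes per stage.

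Let $e_N$ be the infimum of $e(P',P)$ over all $N$-node discretizations.

**Theorem 3** *In this setting the following hold for $N\ge3$, with positive constants depending only on the model and $K$.*

(a) *If the points $(\mu_j,\sigma_j)$ are collinear, then $e_N\le C(\log N/N)^{1/J}$.*

(b) *If they are not collinear, then $e_N\ge c/\log N$. If, in addition, all ratios $\sigma_j/\sigma_1$ are rational, then $e_N\asymp1/\log N$.*

(c) *If they are not collinear and $\sigma_2/\sigma_1,\dots,\sigma_J/\sigma_1$ are algebraically independent over $\mathbb Q$, then*
$$e_N\asymp\Big(\frac{\log\log N}{\log N}\Big)^{1/(J-1)}.$$
*The upper bound holds for all drifts and volatilities.*

*Proof* See Sects. 6.4 and 6.5.

For $J\ge3$, case (c) covers almost all drifts and volatilities. The regimes $(0,1)$, $(1,1)$, $(0,2)$ give a simple instance of (b). The lower bounds use only test problems that are affine in at most $J$ decision variables.

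The slow rates are due to the procedure. Take instead the lattice $n^{-1}\mathbb Z^K\cap[-\log n,\log n]^K$, with weights proportional to the density of $P$. By Lemma 2 below, this tree has error $O(1/n)$ with $O(n\log n)$ branches per node. Unlike (5), it uses the likelihood of the observations.

## 6 Proofs of Theorems 1–3

### 6.1 Grids and averaging

A *rounding of mesh* $h\le1/2$ is a Borel map $\rho:\mathbb R^d\to\mathbb R^d$ with countable range and $|\rho(z)-z|\le h(1+|z|)$. The image of Lebesgue measure under such a map is a *grid of mesh* $h$.

A finite convex combination of grids of mesh $h$ is again a grid of mesh $h$. To see this, split each set on which all the roundings are constant in the given proportions, and use one rounding on each piece.

**Lemma 2** *Let $\rho_1,\dots,\rho_K$ be roundings of mesh $h$, with grids $\ell_k$. Put $\rho(\xi)=(\rho_k(\xi_k))_k$ and $\ell=\ell_1\times\dots\times\ell_K$. If $P$ has density $p$, then for every Borel set $A$,*
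$$\|1_A(\rho_\#P-p\ell)\|\le\int_{\rho^{-1}(A)}|p-p\circ\rho|\,d\xi.\tag{6}$$
*If $p$ is a finite mixture of Gaussian densities, then $\|\rho_\#P-p\ell\|\le Ch$ and $e(p\ell,P)\le Ch$, where $C$ depends only on $p$.*

*Proof* The measure $p\ell$ is the image of $p(\rho(\xi))\,d\xi$ under $\rho$, which gives (6).

We have $|\rho(\xi)-\xi|\le h(\sqrt K+|\xi|)$. Points between $\xi$ and $\rho(\xi)$ therefore have norm at least $(|\xi|-\sqrt K)/2$. For a Gaussian mixture, the mean value theorem gives
$$\int|p-p\circ\rho|\,d\xi+\int|\rho(\xi)-\xi|\,p(\xi)\,d\xi\le Ch.$$
It remains to note that
$$v(p\ell,f)=\inf_{x\text{ policy}}\int f(x(\xi),\rho(\xi))\,p(\rho(\xi))\,d\xi.$$
Indeed, averaging a policy over the product cells $\prod_k\rho_k^{-1}(y_k)$ gives a policy that factors through $\rho$. By convexity this does not increase the integral. □

For an invertible affine map $T$, let $\phi_T$ be the density of $T_\#\gamma$, and define
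$$T\cdot\ell=|\det T|\,T_\#\ell.$$
This is a group action that fixes Lebesgue measure, and
$$T_\#(\phi\ell)=\phi_T\,(T\cdot\ell).\tag{7}$$
If $\kappa$ is the grid of $\rho$, then $g\cdot\kappa$ is the image of Lebesgue measure under $g\rho g^{-1}$. In particular, let $\kappa$ be the *lattice grid* obtained by rounding down to $c\mathbb Z^d$. For small $c$, the measure $g\cdot\kappa$ is a grid of mesh $c\sqrt d\operatorname{lip}g$, with finitely many atoms in each bounded set.

**Lemma 3** *Let $\mathcal T$ be a finite set of invertible affine maps containing the identity. There is $C_{\mathcal T}\ge1$ with the following property. Let $C_{\mathcal T}h\le\delta\le1/4$, and let $\alpha$ be a finitely supported probability measure on the affine group with*
$$\sum_g|\alpha(T^{-1}g)-\alpha(g)|\le\delta\qquad(T\in\mathcal T).\tag{8}$$
*Let $\kappa$ be a measure such that $g\cdot\kappa$ is a grid of mesh $h$ for every $g\in\mathcal T\operatorname{supp}\alpha$, and put $\ell=\sum_g\alpha(g)\,g\cdot\kappa$. Let $Q$ be the normalized restriction of $\phi\ell$ to a finite set whose complement has $\phi\ell$-measure at most $\delta$. Then $\ell$ is a grid of mesh $h$, and*
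$$\|T_\#Q-\phi_T\ell\|\le5\delta\qquad(T\in\mathcal T).\tag{9}$$

*Proof* By Lemma 2 we can choose $C_{\mathcal T}$ so that each $\phi_T$ has integral in $[1-\delta,1+\delta]$ against every grid of mesh $h$. By (7),
$$T_\#(\phi\ell)-\phi_T\ell=\sum_g\big(\alpha(T^{-1}g)-\alpha(g)\big)\,\phi_T\,(g\cdot\kappa),$$
which has norm at most $2\delta$. Restriction and normalization change $\phi\ell$ by at most $3\delta$. □

### 6.2 Proof of Theorem 1

We use the amenability of solvable groups in the following form [6,18]. For every finite subset $\mathcal T$ of a solvable group and every $\delta>0$, there is a nonempty finite set $F$ with $|TF\triangle F|\le\delta|F|$ for all $T\in\mathcal T$.

Invertible affine maps with lower triangular linear part form a solvable group. So Lemma 3 applies to any finite set of them, with $\alpha$ uniform on $F$ and $\kappa$ a sufficiently fine lattice grid.

*Step 1: the hidden innovations.* Let $T_k(\eta,\xi_{[k-1]})$ be the affine map $\varepsilon_k\mapsto\xi_k$ in (2). Given $\eta$, the density of $\xi$ is
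$$p(\xi\mid\eta)=\prod_k\phi_{T_k(\eta,\xi_{[k-1]})}(\xi_k).$$
Replace the law of each $\eta_k$ by the midpoint rule with spacing $1/\nu$. Let $\tilde P^\nu$ be the resulting law of $\xi$, and $p^\nu$ its continuous density.

Since $p(\xi\mid\cdot)$ is nonnegative and a.e. continuous, the portmanteau theorem gives $\liminf p^\nu\ge p$, where $p$ is the density of $P$. Hence
$$\|\tilde P^\nu-P\|=2\int(p-p^\nu)_+\to0.$$

*Step 2: the Gaussian innovations.* Fix $\nu$ and an open ball $B$ with $\tilde P^\nu(B^K)>1-1/\nu$. Given a small $\delta$, construct $(Q_k,\ell_k)$ successively by Lemma 3. At stage $k$, let $\mathcal T$ consist of the identity and the maps $T_k(\eta,y)$, where $\eta$ is a node of the midpoint rules and each $y_i$, $i<k$, is an atom of $\ell_i$ in $B$. This set is finite.

Fix a node $\eta$. Consider the law of $\xi_{[k]}$ under these quadratures, and the measure $p(\xi_{[k]}\mid\eta)\,\ell_1\times\dots\times\ell_k$. Let $a_k$ be the norm of their difference on $B^k$, with $a_0=0$. Changing first the measure of the history and then the transition kernel, we get from (9)
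$$a_k\le a_{k-1}+5\delta(1+a_{k-1}).$$
Thus $a_K\to0$ as $\delta\to0$.

Let $P^\nu$ be the fully discretized law, and let $\rho$ be formed from roundings for $\ell_1,\dots,\ell_K$. Average over $\eta$ and apply (6) to the continuous density $p^\nu$. This gives
$$\|1_{B^K}(P^\nu-\rho_\#\tilde P^\nu)\|\to0\qquad\text{as }\delta\to0.$$
Both measures are probabilities, and $\rho_\#\tilde P^\nu(B^K)>1-1/\nu$ for small $\delta$. We may therefore fix $\delta\le1/\nu$ with $\|P^\nu-\rho_\#\tilde P^\nu\|\le3/\nu$. Writing $\rho^\nu$ for this $\rho$, we obtain
$$\|P^\nu-\rho^\nu_\#P\|\to0,\qquad \rho^\nu(\xi)\to\xi.\tag{10}$$
Lemma 2 and the case $T=\mathrm{Id}$ of (9) show that $Q_k\to\gamma$ weakly. So the quadratures are convergent.

*Step 3: the maps $s^\nu$.* For a history $w$ of length $k$, let $P^\nu(w)$ be its probability, and put $B_w=\{\xi:\rho^\nu(\xi)_{[k]}=w\}$. For the histories of positive probability, we construct sets $A_w$, determined by $\xi_{[k]}$, with $P(A_w)=P^\nu(w)$.

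Start with $A_\emptyset=\Xi$. Given $A_u$, allot to each child $w$ of $u$ a subset of $A_u\cap B_w$ of measure $\min\{P^\nu(w),P(A_u\cap B_w)\}$. Then distribute the rest of $A_u$ among the children so as to reach the required measures. This is possible because the law of $\xi_{[k]}$ is atomless.

Put $s^\nu=w$ on $A_w$ for histories of length $K$. Then (A1) holds, and the ratios in (A3) equal one. The probability that $s^\nu$ and $\rho^\nu$ first disagree at stage $k$ is at most
$$\sum_w\big(P(B_w)-P^\nu(w)\big)_+\le\|\rho^\nu_\#P-P^\nu\|.$$
So (A2) follows from (10). □

### 6.3 Proof of Theorem 2

Call a tuple $(\sigma_1,\dots,\sigma_J)$ of invertible matrices *acyclic* if 1 is not an eigenvalue of any product
$$W=\sigma_{i_m}^{-1}\sigma_{j_m}\cdots\sigma_{i_1}^{-1}\sigma_{j_1},\qquad m\ge1,\tag{11}$$
in which cyclically adjacent indices are different.

**Lemma 4** *Let $n>1+J^2$ be a prime. Put $t=1+1/n$, $u_j=(1,j)^T$ and $\bar u_j=(-j,1)^T$. The matrices*
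$$\sigma_j=\frac{t\,u_ju_j^T+t^{-1}\bar u_j\bar u_j^T}{1+j^2},\qquad j=1,\dots,J,$$
*form an acyclic tuple. So does almost every tuple of symmetric $2\times2$ matrices.*

*Proof* The matrices $n\sigma_j$ and $n\sigma_j^{-1}$ have rational entries with denominators prime to $n$. Modulo $n$,
$$n\sigma_j\equiv\frac{u_ju_j^T}{1+j^2},\qquad n\sigma_j^{-1}\equiv\frac{\bar u_j\bar u_j^T}{1+j^2}.$$
Thus $n^{2m}\operatorname{tr}W$ is congruent to a product of factors $(1+j^2)^{-1}$ and $\bar u_i^Tu_j=j-i$ with $i\ne j$. This product is nonzero modulo $n$, so $\operatorname{tr}W\ne2$. Since $\det W=1$, we get $\det(\mathrm{Id}-W)=2-\operatorname{tr}W\ne0$.

It follows that, for each of the countably many index sequences, $\det(\mathrm{Id}-W)$ is a nonzero rational function of the entries of symmetric matrices. Its zero set is null. □

**Lemma 5** *Let $(\sigma_j)$ be acyclic. Let $\theta$ have law $\pi'$, and let $\varepsilon$ be independent of $\theta$ with a finitely supported law $Q$. Then some function $\hat\theta$ satisfies*
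$$\Pr\big(\hat\theta(\sigma_\theta\varepsilon)\ne\theta\big)\le\max_j\pi'_j+Q(\{0\}).$$

*Proof* Form a bipartite multigraph. Its left vertices are the nonzero nodes $z$ of $Q$, and its right vertices are the points $\sigma_jz$. An edge labeled $j$ joins $z$ to $\sigma_jz$.

Distinct edges at a vertex have distinct labels. A cycle, including a pair of parallel edges, would therefore give a product (11) that fixes a nonzero vector. Hence the graph is a forest.

Root each component at a left vertex. For a right vertex $y$, let $\hat\theta(y)$ be the label of the edge from $y$ to its parent. For a given $z\ne0$, we then have $\hat\theta(\sigma_jz)=j$ unless edge $j$ leads from $z$ to its own parent. This excludes at most one $j$. □

Take a neighborhood of $(\mathrm{Id},\dots,\mathrm{Id})$ in which the symmetric matrices $\sigma_j$ are positive definite and $\|\gamma_j-\gamma\|\le\delta/2$. For large $n$ it contains the rational tuple of Lemma 4. Fix any acyclic tuple in it. Its matrices are distinct, and so are the $\gamma_j$. Write $\theta$ for the constant regime.

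Choose bounded Lipschitz functions $\psi_j(\xi_2,\dots,\xi_K)$ with
$$\big|E[\psi_j\mid\theta=i]-\delta_{ij}\big|\le\delta/2.\tag{12}$$
By (4), the choice $\psi_j=b_j(\xi_2)$ works for every $K\ge2$. For large $K$, the sample covariance identifies $\theta$ with probability close to one. Lipschitz approximations of the corresponding indicators then satisfy (12) with $0\le\psi_j\le1$.

Let $X_1$ be the unit simplex in $\mathbb R^J$, let the other $X_k$ be singletons, and put
$$f(x,\xi)=1-\sum_jx_{1j}\,\psi_j(\xi_2,\dots,\xi_K).$$
Given $\theta$, the observation $\xi_1$ is independent of the later ones. So every policy satisfies
$$E\sum_jx_{1j}\psi_j\le\frac1J\sum_j\int x_{1j}\,d\gamma_j+\frac\delta2\le\frac1J+\delta.$$
This is the bound on $v(P,f)$.

The same conditional independence holds under (5). For convergent quadratures, the regime probabilities tend to $1/J$, the probability of $\varepsilon_1=0$ tends to zero, and the conditional expectations in (12) converge. Let $x_1$ be the vertex $\hat\theta(\xi_1)$ given by Lemma 5. Its cost is at most $1/J+\delta/2+o(1)$. □

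### 6.4 The upper bounds in Theorem 3

Applying $T_1^{-1}$ to all observations changes $e$ by at most a constant factor. It preserves collinearity and the ratios of the volatilities. We therefore assume from now on that $T_1=\mathrm{Id}$. Put $r=J-1$. Constants may depend on the model and $K$, but never on the quadratures.

We apply Lemma 3 to $\mathcal T=\{T_1,\dots,T_J\}$, with $\delta$ and $h$ of order $1/n$ and $n$ large. We keep $\pi$ and use the resulting $Q$ at every stage. Condition on the regime path and apply (9) to each factor. This gives $\|P'-p\,\ell^K\|=O(1/n)$, where $p$ is the density of $P$. By Lemma 2, $e(P',P)=O(1/n)$.

It remains to choose $\alpha$ and $\kappa$ and to count the nodes. By Lemma 2, the atoms outside $[-\log n,\log n]$ have $\phi\ell$-measure $O(1/n)$. So do the atoms within distance $1/n$ of a fixed point. Both sets may be discarded.

*Collinear parameters.* Here either all $T_j$ are translations, or they have a common fixed point $z_0$. In both cases they commute. Let $\alpha$ be the law of $T_2^{a_2}\cdots T_J^{a_J}$, with $a$ uniform on $\{1,\dots,n\}^r$. The left side of (8) is then at most $2/n$.

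For translations, let $\kappa$ be the lattice grid with spacing $1/n$. Otherwise, obtain $\kappa$ by rounding each interval $z_0\pm[(1+1/n)^i,(1+1/n)^{i+1})$, $i\in\mathbb Z$, to its endpoint nearer $z_0$.

In both cases each $g\cdot\kappa$ has mesh $O(1/n)$ and retains $O(n\log n)$ atoms. Thus $O(n^J\log n)$ nodes suffice, which proves (a).

*General parameters.* Write $\sigma^a=\sigma_2^{a_2}\cdots\sigma_J^{a_J}$. Let $\alpha$ be the law of
$$g(z)=\sigma^a\Big(z+\sum_{j=2}^J\mu_j\sum_{a'\in\{1,\dots,n\}^r}m_{j,a'}\,\sigma^{-a'}\Big),\tag{13}$$
where all $a_j$ and $m_{j,a'}$ are independent and uniform on $\{1,\dots,n\}$.

Passing from $g$ to $T_jg$ increases $a_j$ by one, and then increases $m_{j,a}$ by one at the new value of $a$. This operation is injective, and it stays within the index set for a fraction at least $1-2/n$ of the indices. Hence the left side of (8) is at most $4/n$.

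All slopes involved lie in $[C^{-n},C^n]$. Let $\kappa$ be the lattice grid with spacing $C^{-n}/n$. Each $g\cdot\kappa$ then has mesh $1/n$ and retains $\exp(O(n))$ atoms. The number of nodes therefore satisfies
$$\log N\le\log|\operatorname{supp}\alpha|+O(n)=O(n^r\log n).$$
This proves the upper bound in (c).

If the $\sigma_j$ are rational, the inner sums in (13) have size $\exp(O(n))$ and a common denominator of size $\exp(O(n))$. Then $\log|\operatorname{supp}\alpha|=O(n)$, which proves the upper bound in (b). □

### 6.5 The lower bounds in Theorem 3

Fix an $N$-node discretization $P'$, with expectation $E'$, and put $\epsilon=e(P',P)$. We may assume that $\epsilon$ is smaller than any given constant depending on the model.

Let $\Gamma$ be the group generated by the $T_j$, and put $\ell=Q_1/\phi$. We identify atomic measures with their mass functions. The first lemma shows that accurate optimal values force near invariance.

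**Lemma 6** *For each $S\in\Gamma$ and each bounded interval $I$ of positive length,*
$$\|1_I(S\cdot\ell-\ell)\|\le C_{S,I}\,\epsilon,\qquad \ell(I)\ge c_I-C_I\epsilon,$$
*where $c_I>0$.*

*Proof* Let $\|M\|_*$ be the supremum of $\int\psi\,dM$ over 1-Lipschitz functions with $|\psi|\le1$. Test problems that do not depend on $x$ give $\|P'-P\|_*\le\epsilon$.

*Step 1: $\|Q_2-\gamma\|_*=O(\epsilon)$.* The matrix $\Lambda=\operatorname{diag}(\pi)\Pi$ is invertible. Put $a_i=\sum_l(\Lambda^{-1})_{il}b_l$. By (4),
$$E[a_i(\xi_1)\psi(\xi_2)]=\int\psi\,d\gamma_i.$$
Comparing with the same expectation under $P'$ gives
$$\Big\|\sum_jA_{ij}\,T_{j\#}Q_2-\gamma_i\Big\|_*=O(\epsilon),\qquad A_{ij}=E'[a_i(\xi_1)1_{\theta_2=j}].\tag{14}$$
The matrix $B_{jl}=\int b_l\,d(T_{j\#}Q_2)$ is bounded, and (14) gives $AB=\mathrm{Id}+O(\epsilon)$. So $A^{-1}$ exists and is bounded. Invert (14) and apply $T_j^{-1}$. This shows that, for every $j$, the measure $Q_2$ is within $O(\epsilon)$ of
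$$\mathcal L_j=\operatorname{span}\{(T_j^{-1}T_i)_\#\gamma:\ i=1,\dots,J\}.$$

Distinct Gaussians are linearly independent. Hence $\bigcap_j\mathcal L_j$ is spanned by the measures $g_\#\gamma$ with $T_jg\in\{T_1,\dots,T_J\}$ for all $j$. Right multiplication by such a $g$ permutes a finite set, so $g$ has finite order. Being increasing, it is the identity. Thus $\bigcap_j\mathcal L_j=\mathbb R\gamma$.

On the finite-dimensional space $\mathcal L_1$, the seminorms $\sum_j\operatorname{dist}(\cdot,\mathcal L_j)$ and $\operatorname{dist}(\cdot,\mathbb R\gamma)$ have the same null space, so they are equivalent. It follows that $Q_2$ is within $O(\epsilon)$ of $\mathbb R\gamma$. Comparing total masses proves the claim. In particular, $B=\mathrm{Id}+O(\epsilon)$.

*Step 2: the posterior probabilities.* Write $\phi_j=\phi_{T_j}$ and $\bar\phi=\sum_j\pi_j\phi_j$. The probability of $\theta_1=j$ given $\xi_1$ is $q_j=\pi_j\phi_j/\bar\phi$. Let $\hat q_j$ be its counterpart in the discretized model.

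Each $q_j$ is Lipschitz. Indeed, $g_i=\log(q_i/q_j)$ is a polynomial, and
$$|q_j'|\le\sum_iq_iq_j|g_i'|\le\sum_i|g_i'|\exp(-|g_i|).$$

Put $\tilde b_j=\sum_lb_l(\Pi^{-1})_{lj}$ and $X_1=[-1,1]^J$. For a small fixed $c>0$, consider the test problem
$$f(x,\xi)=c\sum_jx_{1j}\big(\tilde b_j(\xi_2)-q_j(\xi_1)\big).$$
Since $E[\tilde b_j(\xi_2)\mid\xi_1]=q_j(\xi_1)$, we have $v(P,f)=0$. In the discretized model,
$$E'[\tilde b_j(\xi_2)\mid\xi_1]=\sum_i\hat q_i\,(\Pi B\Pi^{-1})_{ij}=\hat q_j+O(\epsilon).$$
Therefore $v(P',f)=-c\sum_jE'|\hat q_j-q_j|+O(\epsilon)$, and so
$$E'|\hat q_j-q_j|=O(\epsilon).\tag{15}$$
This also gives $\pi_j'=E'\hat q_j=Eq_j+O(\epsilon)=\pi_j+O(\epsilon)$.

*Step 3: invariance.* Let $M$ be the law of $\xi_1$ under $P'$. By (7),
$$\hat q_jM=\pi'_j\,T_{j\#}Q_1=\pi'_j\,\phi_j\,(T_j\cdot\ell).$$
So (15) yields $\|\phi_j(T_j\cdot\ell-M/\bar\phi)\|=O(\epsilon)$. The $\phi_j$ are bounded below on $I$, and $T_1=\mathrm{Id}$. This proves the first assertion for $S=T_j$. The maps $S$ for which it holds on every bounded interval are closed under products and inverses, so it holds on all of $\Gamma$.

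Finally, test $P'-P$ against a nonzero Lipschitz function of $\xi_1$, supported in $I$, with values in $[0,1]$. This bounds $M(I)$ below by a positive constant minus $O(\epsilon)$. The second assertion follows from the case $j=1$ above. □

Now let the parameters be noncollinear. The maps $T_i$ and $T_j$ commute exactly when $(\mu_i,\sigma_i-1)$ and $(\mu_j,\sigma_j-1)$ are parallel. Hence $\Gamma$ has a nontrivial commutator, which we may take to be translation by some $\tau>0$.

Put $I=[0,\tau)$, and let $\lambda$ be the $\tau$-periodic extension of $1_I\ell/\ell(I)$. For $\tau$-periodic functions, write $\|u\|=\sum_{z\in I}|u(z)|$. Thus $\lambda$ is a probability distribution on $\mathbb R/\tau\mathbb Z$ with at most $N$ atoms.

Lemma 6, applied to translations, shows that $\lambda$ is within $O(\epsilon)$ of $\ell/\ell(I)$ in total variation on each bounded interval. Applying it again gives
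$$\sum_{z\in[0,2\tau]}|(S^{-1}\cdot\lambda)(z)-\lambda(z)|\le C_S\,\epsilon\qquad(S\in\Gamma).\tag{16}$$

We need to iterate (16) with a loss that is only linear in the number of steps. We do so with a variation estimate of the kind introduced by Lasota and Yorke [11]. Write $\lambda_t=\lambda(\cdot+t)$.

**Lemma 7** *Let $S\in\Gamma$ have slope $\beta\ge5$. For periodic $u$, let $Ru$ be the periodic function equal to $\beta^{-1}u(Sz)$ for $z\in I$. Then, for all $k\ge1$ and $t\in[0,\tau]$,*
$$\|R^ku\|\le2\|u\|,\qquad \|R^k\lambda_t-\lambda_{t\beta^{-k}}\|\le2C_Sk\epsilon.$$

*Proof* Let $\bar S:I\to I$ be $S$ modulo $\tau$. Then $\|R^ku\|=\sum_{y\in I}w_k(y)|u(y)|$, where $w_k(y)$ is $\beta^{-k}$ times the number of preimages of $y$ under $\bar S^k$. Extend $w_k$ by zero outside $I$. We have $w_0=1_I$ and
$$w_{k+1}(y)=\beta^{-1}\sum_{i\in\mathbb Z}w_k\big(S^{-1}(y+i\tau)\big),\qquad y\in I.$$
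So each $w_k$ is a step function with mean one on $I$.

Let $V_k$ be the variation of $w_k$ on $I$. Then $\sup w_k\le1+V_k$, and the variation of $w_k$ on $\mathbb R$ is at most $3V_k+2$. The intervals $S^{-1}(I+i\tau)$ are disjoint, so $V_{k+1}\le(3V_k+2)/\beta$. By induction $V_k\le1$, and hence $w_k\le2$. This is the first bound.

For $z\in I$ we have $R\lambda_t(z)=(S^{-1}\cdot\lambda)(z+t/\beta)$. So (16) gives $\|R\lambda_t-\lambda_{t/\beta}\|\le C_S\epsilon$. Telescoping and the first bound give the second. □

*Proof of the lower bound in* (b). Since $\Gamma$ is not abelian, it contains a map with slope $\beta\ge5$. We have $R^k\lambda\le\beta^{-k}$ pointwise. Sum over the atoms of $\lambda$ in $I$ and use Lemma 7 with $t=0$. This gives
$$1\le N\beta^{-k}+Ck\epsilon.$$
The choice $k=\lceil\log_\beta(2N)\rceil$ yields $\epsilon\ge c/\log N$. □

*Proof of the lower bound in* (c). We show that $\lambda$ is nearly invariant under many rationally independent translations, and then estimate its entropy.

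For $j=2,\dots,J$, choose an integer power of $T_j$ with slope $\beta_j\ge5$. These slopes are algebraically independent. The function $D(t)=\|\lambda_t-\lambda\|$ is subadditive, and $D(\tau)=0$. Both bounds of Lemma 7 together give
$$D(t\beta_j^{-k})\le2D(t)+Ck\epsilon\qquad(0\le t\le\tau).\tag{17}$$

Let $n$ be a large integer, and put $L=\lfloor\sqrt n\rfloor$ and $t_0=\tau\beta_2^{-L}$. By (17), $D(t_0)\le CL\epsilon$. For integers $0\le i<L$, we therefore have $it_0\le\tau$ and $D(it_0)\le Cn\epsilon$.

For $a\in\{1,\dots,n\}^r$, put $t_a=t_0\beta_2^{-a_2}\cdots\beta_J^{-a_J}$. Applying (17) once for each $j$ gives $D(it_a)\le C_1n\epsilon$, with $C_1$ independent of $n$. By (b) we have $\epsilon>0$, so we may choose $n=\lfloor1/(4C_1\epsilon)\rfloor$. Then
$$D(it_a)\le\tfrac14\qquad(0\le i<L,\ a\in\{1,\dots,n\}^r).\tag{18}$$

The ratios $t_a/\tau$ are distinct nonconstant monomials in the $\beta_j^{-1}$. So $\tau$ and the $t_a$ are linearly independent over $\mathbb Q$. Choose $\mathbb Q$-linear maps $\chi_a:\mathbb R\to\mathbb Q$ with $\chi_a(\tau)=0$ and $\chi_a(t_{a'})=\delta_{aa'}$.

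Let $Z$ have law $\lambda$ on $\mathbb R/\tau\mathbb Z$. Put $Z_a=\chi_a(Z)$ and $Y=Z-\sum_aZ_at_a$. By the chain rule for Shannon entropy $H$, and because conditioning does not increase entropy,
$$\log N\ge H(Z)\ge\sum_aH\big(Z_a\mid Y,(Z_{a'})_{a'\ne a}\big).\tag{19}$$

Fix $a$ and put $\bar\lambda=L^{-1}\sum_{i<L}\lambda_{it_a}$. The points $z+it_a$, $0\le i<L$, have distinct values of $Z_a$ and equal values of the conditioning variables in (19). At $Z=z$, the conditional probability of the observed value of $Z_a$ is therefore at most $\lambda(z)/(L\bar\lambda(z))$.

By (18), $\|\bar\lambda-\lambda\|\le1/4$, so the set where $\bar\lambda<\lambda/2$ has $\lambda$-measure at most $1/2$. Outside this set the conditional probability is at most $2/L$. Each term in (19) is thus at least $\frac12\log(L/2)$, and
$$\log N\ge\tfrac12\,n^r\log(L/2)\ge c\,n^r\log n.$$
Since $n\asymp1/\epsilon$, this gives $\epsilon\ge c(\log\log N/\log N)^{1/r}$. □
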